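# The slowest $k$-block averaging kernels on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which partition of the hypercube $\{-1,+1\}^d$ into $k$ blocks makes the averaged lazy random walk $GPG$ converge most slowly in Frobenius norm. The answer depends on the number of steps $l$. For $l\ge 2d$, the squared distance to stationarity is at most $(1+(1-1/d)^{2l})^{\log_2k}-1$. The continuous-time form of this bound is attained exactly by parallel subcubes, and it determines the worst-case cutoff profile. For $l\le d/8$, the distance is at most $k^{1-l/d}-1$. This exponent is attained by spheres around random centres, and not by subcubes. Both bounds come from an inequality that controls the quantum Jensen–Shannon divergence by the fidelity and the classical Jensen–Shannon divergence together.

## 1 Introduction

Our starting point is the work of Lim and Choi [1] on the averaged kernel $GPG$, where $G$ is the Gibbs kernel of a partition. They show that its squared Frobenius distance to stationarity is at most $k-1$ when there are $k$ blocks. On the hypercube they also analyse the worst two-block partition, a coordinate cut, and find that it still accelerates the walk. This leaves a natural question: which partition is the worst for a general $k$, and how slow is it?

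To be precise, let $P$ be the lazy simple random walk on $\mathcal X=\{-1,+1\}^d$, let $\pi$ be the uniform distribution, and let $\Pi$ be the matrix with all rows equal to $\pi$. For $l\in\mathbb N$ we study
$$\mathcal W_{d,k}(l):=\max_G\|(GPG)^l-\Pi\|_{F,\pi}^2,$$
where $G$ ranges over Gibbs kernels with at most $k$ blocks. For all $d$ and $k$, we shall prove that
$$1+\mathcal W_{d,k}(l)\le\big(1+(1-1/d)^{2l}\big)^{\log_2k}\qquad\text{if } l\ge2d,\tag{1}$$
$$1+\mathcal W_{d,k}(l)\le k^{1-l/d}\qquad\text{if } l\le d/8.\tag{2}$$
The two bounds are asymptotically sharp, for different partitions. For $k=2^m$, recording $m$ coordinates matches (1), and does so exactly in continuous time. At short times this partition falls below the worst case by a power of $k$.

A consequence for mixing times is the exact worst-case profile. If $k\to\infty$, $k\le 2^d$ and $l=\frac d2(\log\log_2k+s)+o(d)$ for a fixed $s\in\mathbb R$, then
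$$\mathcal W_{d,k}(l)\to\exp(e^{-s})-1.\tag{3}$$

Section 2 fixes notation. Section 3 reduces the problem, by induction on $d$, to an inequality for two positive semidefinite matrices. Section 4 develops variational bounds for that inequality, and Section 5 uses them to prove (1) and (2). Section 6 gives the matching partitions and describes what remains open.

### 1.1 Related works

The kernel $GPG$ and its projection chain are studied in [2], and algorithms for finding good partitions appear in [1, 3]. Choi and Wang [4, Theorem 4.1] bound the squared Frobenius distance for every partition, using the $k-1$ largest non-trivial singular values of $P$. For $k\le d+1$ this gives $(k-1)(1-1/d)^{2l}$. At long times, (1) replaces the factor $k-1$ by $\log_2k$.

The closest earlier result is due to Bogdanov and Mossel [5]. In the notation of Section 2, their hypercontractive argument gives $\operatorname{Tr}(Ge^{-t\mathcal N})\le k^{2/(1+e^t)}$. By Jensen's inequality this also bounds $1+\mathcal W_{d,k}(l)$, with $t=2l/d$. It already yields the time scale in (3), but with the larger profile $\exp((2\log2)e^{-s})-1$. They also show, with random codes, that their exponent is sharp at every fixed $t$. Any improvement must therefore use the fact that $G$ is applied at every step.

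Codes likewise beat subcubes in the multi-bit Courtade–Kumar problem [6, 7]. In contrast with both settings, repeated averaging makes subcubes optimal at long times. Our short-time example combines the uniquely covered balls of [5] with the small Dirichlet eigenvalue of Hamming balls [8, 9].

The induction in Section 3 follows the tensorisation of the log-Sobolev inequality [10]. In the notation of Section 2.2, Roga, Fannes and Życzkowski [11] proved for pairs of states a bound equivalent to $\chi\le\frac t2\mathcal B+\log(1+e^{-t})$ for all $t\ge0$. For $t\ge4$, Proposition 5.3 multiplies the last term by $J/\log2\le1$, which is what removes the dependence on $d$. Its proof uses integral representations of the type in [12], the spectral pairing of [13], and the measurement of Fuchs and Caves [14]. Bounding entropy by one quadratic certificate for each value of the integration variable is an idea also used in [15].

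## 2 Preliminaries and definitions

Logarithms are natural unless a base is shown. The Frobenius norm is $\|M\|_{F,\pi}^2=\operatorname{Tr}(M^*M)$, with the adjoint taken in $\ell^2(\pi)$.

### 2.1 Gibbs kernel and heat trace

The walk $P$ stays put with probability $1/2$, and otherwise flips a uniformly chosen coordinate. Put $\mathcal N:=d(I-P)$. Its eigenvalues are $0,1,\dots,d$, with multiplicities $\binom dj$. For $f:\mathcal X\to\mathbb R^n$, let
$$\mathcal E(f):=\frac14\sum_{j=1}^d\sum_x\pi(x)\,|f(x)-f(x^{\oplus j})|^2,$$
where $x^{\oplus j}$ is $x$ with coordinate $j$ flipped. For scalar $f$ this equals $\langle f,\mathcal Nf\rangle_\pi$.

Given a partition $\mathcal X=\bigsqcup_{i=1}^k\mathcal O_i$, the Gibbs kernel $G$ resamples uniformly within the current block. It is the orthogonal projection onto the block-constant functions. Let $0=\nu_1\le\dots\le\nu_k$ be the eigenvalues of $G\mathcal NG$ on these functions. Then $\nu_j\in[1,d]$ for $j\ge2$, and
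$$1+\|(GPG)^l-\Pi\|_{F,\pi}^2=\operatorname{Tr}(GPG)^{2l}=\sum_{j=1}^k(1-\nu_j/d)^{2l}.$$

The *heat trace* of the partition is $Z(t):=\sum_je^{-t\nu_j}$. Thus $Z(2l/d)-1$ is the squared Frobenius distance from $\Pi$ of the continuous-time kernel $Ge^{l(GPG-I)}$. Since $0\le1-\nu/d\le(1-1/d)^\nu$ for $\nu\in[1,d]$, we have
$$1+\|(GPG)^l-\Pi\|_{F,\pi}^2\le Z\big(-2l\log(1-1/d)\big)\le Z(2l/d).\tag{4}$$

### 2.2 Entropy, fidelity and ensembles

For a positive semidefinite matrix $X$, let $S(X):=-\operatorname{Tr}X\log X$. For a non-negative vector $\mu$, let $H(\mu):=-\sum_i\mu_i\log\mu_i$. Neither is assumed to be normalised.

The fidelity of positive semidefinite matrices $X,Y$ is
$$\operatorname{Fid}(X,Y):=\operatorname{Tr}(X^{1/2}YX^{1/2})^{1/2}=\inf_{T\succ0}\tfrac12\operatorname{Tr}(TX+T^{-1}Y).\tag{5}$$
When $X,Y\succ0$, the infimum is attained at the positive definite solution of $TXT=Y$; see [16]. We also put
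$$\phi(z):=\tfrac12\sum_\pm(1\pm z)\log(1\pm z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)},\qquad|z|\le1.$$

An *ensemble* consists of vectors $F_1,\dots,F_k\in\mathbb R^n$ with $\sum_i|F_i|^2=1$, together with numbers $z_1,\dots,z_k\in[-1,1]$. Write
$$\rho:=\sum_iF_iF_i^T,\qquad\delta:=\sum_iz_iF_iF_i^T,\qquad\rho_v:=\rho+v\delta,\qquad\rho_\pm:=\rho\pm\delta,$$
and define
$$\chi:=S(\rho)-\frac{S(\rho_+)+S(\rho_-)}2,\qquad\mathcal B:=\operatorname{Tr}\rho-\operatorname{Fid}(\rho_+,\rho_-),\qquad J:=\sum_i|F_i|^2\phi(z_i).$$
Here $\chi$ and $J$ are the quantum and classical Jensen–Shannon divergences.

We call $(t,c)\in[0,\infty)\times[0,1]$ *admissible* if every ensemble satisfies the two-point inequality
$$\chi\le\tfrac t2\mathcal B+cJ.\tag{6}$$
All three terms scale in the same way under a common rescaling of the $F_i$, so (6) then holds without the normalisation.

## 3 Relationship between the heat trace and the two-point inequality

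We first show that (6) implies an entropy inequality for vector-valued functions, with constants independent of $d$.

**Proposition 3.1.** *Let $(t,c)$ be admissible. Let $f:\mathcal X\to\mathbb R^n$ be block-constant with $\pi(|f|^2)=1$, and put $\mu_i:=\pi(|f|^2\mathbf 1_{\mathcal O_i})$. Then*
$$S\big(\pi(ff^T)\big)\le t\,\mathcal E(f)+cH(\mu).$$

*Proof.* We drop the normalisation and allow empty blocks. Put $M:=\pi(|f|^2)$. We prove by induction on $d$ that
$$\Psi(f):=S\big(\pi(ff^T)\big)-cH(\mu)+(1-c)M\log M\le t\,\mathcal E(f).$$
For $d=0$ both sides vanish.

For $d\ge1$, let $f^\pm$ be the restrictions of $f$ to $\{x_d=\pm1\}$, viewed as functions on the $(d-1)$-dimensional cube with the induced partitions. Consider the ensemble
$$F_i:=\sqrt{\pi(\mathcal O_i)}\,f|_{\mathcal O_i},\qquad z_i:=\pi(x_d\mid\mathcal O_i).$$
The second-moment matrix of $f^\pm$ is $\rho_\pm$, and its block masses are $\mu_i(1\pm z_i)$. Since $M\log M$ is convex and $c\le1$,
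$$\Psi(f)-\tfrac12\big(\Psi(f^+)+\Psi(f^-)\big)\le\chi-cJ\le\tfrac t2\mathcal B.$$

For every $T\succ0$ we have $2\langle f^+,f^-\rangle\le\langle f^+,Tf^+\rangle+\langle f^-,T^{-1}f^-\rangle$ pointwise. Hence (5) gives $\mathcal B\le\frac12\pi(|f^+-f^-|^2)$. The induction closes because
$$\mathcal E(f)=\tfrac12\big(\mathcal E(f^+)+\mathcal E(f^-)\big)+\tfrac14\pi(|f^+-f^-|^2).\qquad\square$$

**Corollary 3.2.** *If $(t,c)$ is admissible, then $Z(t)\le k^c$ for every $d$ and every partition with at most $k$ blocks.*

*Proof.* Let $f_j$ be orthonormal block-constant eigenfunctions for the $\nu_j$, and let $p_j:=e^{-t\nu_j}/Z(t)$. The function $f:=(\sqrt{p_j}f_j)_j$ has $\pi(ff^T)=\operatorname{diag}(p)$ and $\mathcal E(f)=\sum_jp_j\nu_j$. Therefore
$$\log Z(t)=H(p)-t\,\mathcal E(f)\le cH(\mu)\le c\log k.\qquad\square$$

## 4 Variational bounds for $\chi$

In proving (6), we may assume that the $F_i$ span $\mathbb R^n$, by restricting to their span. By continuity, we may also assume that all $|z_i|<1$. We do so in Sections 4 and 5, so that $\rho_v\succ0$ for $|v|\le1$.

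### 4.1 Measurements and quadratic certificates

Fix an orthonormal basis $(e_j)$ of $\mathbb R^n$. Let $\mathbb E$ denote expectation over a pair $(i,j)$ drawn with probability $\langle F_i,e_j\rangle^2$. We use the random variables
$$z:=z_i,\qquad M_\pm:=\frac{1\pm z}2,\qquad\eta:=\mathbb E[z\mid j]=\frac{e_j^T\delta e_j}{e_j^T\rho e_j},\qquad w:=\sqrt{1-\eta^2},\qquad\tau:=\frac{1-\eta}w.$$
Note that $1/\tau=(1+\eta)/w$ and $J=\mathbb E\phi(z)$. Taking $T$ in (5) to be diagonal in this basis, with entries $\tau$, gives
$$\mathbb E[1-w]\le\mathcal B.\tag{7}$$

For a random variable $p=p(i,j)$, put $p_i:=\sum_jp(i,j)e_je_j^T$. We say that a pair $(p,q)$ *represents* the matrix
$$\sum_i\big(F_iF_i^Tp_i+q_iF_iF_i^T\big).$$
A pair is *null* if it represents $0$. If $p$ and $q$ depend only on $i$, then $(p,q)$ represents $\delta$ when $p+q=z$, and it is null when $p+q=0$.

For $X,Y\succ0$ with orthonormal eigenpairs $(s_a,\varphi_a)$ and $(s'_b,\varphi'_b)$, define
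$$Q(X,Y):=\sum_{a,b}\frac{(\varphi_a^T\delta\varphi'_b)^2}{s_a+s'_b}.$$

**Lemma 4.1.** *Let $X=\sum_iA_iF_iF_i^T$ and $Y=\sum_iC_iF_iF_i^T$, with $A_i,C_i>0$. If $(p,q)$ represents $\delta$, then*
$$Q(X,Y)\le\mathbb E\big[p^2/A+q^2/C\big].$$

*Proof.* Let $R$ solve $XR+RY=\delta$. Then $Q(X,Y)=\operatorname{Tr}(R^T\delta)$. Substituting the two expressions for $\delta$ gives
$$Q(X,Y)=\sum_i\big(A_i|R^TF_i|^2+C_i|RF_i|^2\big)=\sum_i\big(\langle R^TF_i,p_iF_i\rangle+\langle RF_i,q_iF_i\rangle\big).$$
The claim follows from the Cauchy–Schwarz inequality. $\square$

### 4.2 Integral representations

For $v\in(0,1)$ and $\kappa\in[0,1)$, put
$$\Theta(\kappa,v):=\tfrac12\sum_\pm Q\Big(\tfrac{1\pm\kappa}2\rho_v,\ \tfrac{1\mp\kappa}2\rho_{-v}\Big).$$

**Lemma 4.2.** *For each $v$ there is a finitely supported non-negative measure $m_v$ on $(-1,1)$ such that*
$$\Theta(\kappa,v)=\int\frac{m_v(d\zeta)}{1-\kappa^2\zeta^2}.\tag{8}$$
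*We use (8) to define $\Theta(1,v)$. Moreover,*
$$\chi=\int_0^1\!\!\int_0^1v\,\Theta(\kappa,v)\,d\kappa\,dv=\sum_\pm\int_0^\infty Q\big(\tfrac\lambda2\rho_\pm,\rho\big)\frac{d\lambda}{(2+\lambda)^2}.\tag{9}$$

*Proof.* Take the eigenpairs of $\rho_v$ and $\rho_{-v}$. They satisfy $2v\,\varphi_a^T\delta\varphi'_b=(s_a-s'_b)\langle\varphi_a,\varphi'_b\rangle$. Let $m_v$ place mass
$$\frac{(s_a-s'_b)^2\langle\varphi_a,\varphi'_b\rangle^2}{2v^2(s_a+s'_b)}\qquad\text{at}\qquad\zeta=\frac{s_a-s'_b}{s_a+s'_b}.$$
This gives (8). The derivative in $v$ of $S(\rho)-\frac12(S(\rho_v)+S(\rho_{-v}))$ is
$$\tfrac12\operatorname{Tr}\delta(\log\rho_v-\log\rho_{-v})=v\int\frac{\operatorname{artanh}\zeta}\zeta\,m_v(d\zeta)=v\int_0^1\Theta(\kappa,v)\,d\kappa.$$
Integrating in $v$ proves the first formula in (9).

For the second, take the eigenpairs of $\rho_\pm$ and $\rho$, and use
$$\int_0^\infty\frac{(s-s')^2}{\lambda s/2+s'}\,\frac{d\lambda}{(2+\lambda)^2}=\tfrac12\Big(s\log\frac s{s'}-s+s'\Big).$$
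The two integrals then equal $\frac12\operatorname{Tr}[\rho_\pm(\log\rho_\pm-\log\rho)\mp\delta]$, and these sum to $\chi$. $\square$

The weights in Lemma 4.1 that correspond to $\Theta$ are
$$A=\tfrac12(1\pm\kappa)(1+vz),\qquad C=\tfrac12(1\mp\kappa)(1-vz),\qquad A+C=1\pm\kappa vz.\tag{10}$$
The pair $(p,q)=\big(\frac{Az}{A+C},\frac{Cz}{A+C}\big)$ gives
$$\Theta(\kappa,v)\le\mathbb E\frac{z^2}{1-\kappa^2v^2z^2},\tag{11}$$
and this extends to $\kappa=1$ by continuity. The right-hand side integrates against $v\,d\kappa\,dv$ to exactly $J$, so (11) is the data-processing bound $\chi\le J$. We now improve it by adding null pairs.

## 5 Upper bounds in Frobenius norm

### 5.1 Case of $t\ge4$

In this subsection, $(e_j)$ is an eigenbasis of the positive definite solution of $T\rho_+T=\rho_-$. The diagonal entries of this equation show that the eigenvalues of $T$ are the values of $\tau$. Hence (7) is an equality.

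Since $\rho_+T=T^{-1}\rho_-$ and $\rho_-T^{-1}=T\rho_+$, the pairs
$$(M_+\tau,\,-M_-/\tau)\qquad\text{and}\qquad(M_-/\tau,\,-M_+\tau)\tag{12}$$
are null. Put
$$\omega:=\frac1w-1\ge0,\qquad\Omega:=\mathbb E[(1-z^2)\omega]\ge0,\qquad D:=M_+\tau-\frac{M_-}\tau=\frac{z-\eta}w.$$
With $U:=\mathbb E[1-z^2\mid j]$, the conditional variance of $z$ is $w^2-U$. Therefore
$$\mathbb E[zD\mid j]=\frac{w^2-U}w,\qquad\mathbb E[D^2\mid j]=\frac{w^2-U}{w^2}.\tag{13}$$
Conditioning on $j$ also gives
$$\mathbb E[z(z-D)]=\mathcal B+\Omega,\qquad\mathbb E\big[M_+(1-\tau)^2+M_-(1-1/\tau)^2\big]=2\mathcal B.\tag{14}$$

Finally, for $t>0$ write
$$\xi:=\tanh\frac t2,\qquad\Lambda:=\log(1+e^{-t})=\log\frac2{1+\xi},\qquad\beta:=1-\frac t{\sinh t}=1-\frac{(1-\xi^2)t}{2\xi}.$$

We derive one bound from each formula in (9). The first has the required dependence on $z$ but carries an error term in $\Omega$. The second gains in $\Omega$.

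**Lemma 5.1.** *For every $t>0$,*
$$\chi\le\tfrac t2\mathcal B+\Lambda\,\mathbb Ez^2+\tfrac t2(1-\xi)\Omega-\beta\Lambda\,\mathbb E\Big[(1-z^2)\sum_{n\ge1}\frac{z^{2n}}{n+1}\Big].$$

*Proof.* We first bound $\Theta(0,v)$. Let
$$K:=M_+\tau+M_-/\tau-(1-z^2)=zD+(1-z^2)\omega.$$
By (12), the pairs $(D,D)$ and $(K,-K)$ are null. With $A,C$ as in (10) at $\kappa=0$, the pair
$$p=Az-\tfrac\xi2(D+vK),\qquad q=Cz-\tfrac\xi2(D-vK)$$
therefore represents $\delta$. Since $A+C=1$,
$$\frac{p^2}A+\frac{q^2}C=(p+q)^2+\frac{(Cp-Aq)^2}{AC}=(z-\xi D)^2+\frac{\xi^2v^2(1-z^2)^2\omega^2}{1-v^2z^2}.$$
The last term is at most $\xi^2(1-z^2)\omega^2$. By (13),
$$\mathbb E[(z-\xi D)^2\mid j]=(1-\xi)^2+2\xi(1-w)-U(1-\xi-\xi\omega)^2.$$
The terms in $\omega^2$ cancel, and Lemma 4.1 gives
$$\Theta(0,v)\le2\xi\mathcal B+(1-\xi)^2\,\mathbb Ez^2+2\xi(1-\xi)\Omega.\tag{15}$$

Next we interpolate between $\kappa=0$ and $\kappa=1$. Define $r=r(v)\in[\xi,1)$ by $1-r^2=(1-\xi^2)(1-v^2)$. The Cauchy–Schwarz inequality gives
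$$(1-\kappa^2r^2)^2\le(1-\kappa^2\zeta^2)\Big(1-\kappa^2+\kappa^2\frac{(1-r^2)^2}{1-\zeta^2}\Big).$$
By (8), it follows that
$$\int_0^1\Theta(\kappa,v)\,d\kappa\le\alpha(r)\,\Theta(0,v)+(1-r^2)h(r)\,\Theta(1,v),\tag{16}$$
where
$$\alpha(r):=\int_0^1\frac{(1-\kappa^2)\,d\kappa}{(1-\kappa^2r^2)^2},\qquad h(r):=\int_0^1\frac{(1-r^2)\kappa^2\,d\kappa}{(1-\kappa^2r^2)^2}=\sum_{n\ge0}\frac{r^{2n}}{(2n+1)(2n+3)}.$$
Integrating first in $v$ shows that
$$\int_0^1v\,\alpha(r)\,dv=\frac12\int_0^1\frac{d\kappa}{1-\kappa^2\xi^2}=\frac t{4\xi}.$$
Since $\alpha(r)+h(r)=r^{-1}\operatorname{artanh}r$, we also have
$$(1-\xi^2)\int_0^1v\,h(r)\,dv=\int_\xi^1\operatorname{artanh}r\,dr-\frac{t(1-\xi^2)}{4\xi}=\Lambda-\frac{t(1-\xi)^2}{4\xi}.$$

Insert (15) and (11) into (16), and use
$$\frac{(1-v^2)z^2}{1-v^2z^2}=z^2-(1-z^2)\sum_{n\ge1}v^{2n}z^{2n}.$$
The first formula in (9) then yields
$$\chi\le\tfrac t2\mathcal B+\Lambda\,\mathbb Ez^2+\tfrac t2(1-\xi)\Omega-\sum_{n\ge1}\mathbb E[(1-z^2)z^{2n}]\int_0^1(1-\xi^2)h(r)v^{2n+1}\,dv.$$
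To finish, note that $h$ is increasing and $h(\xi)=\beta/(2\xi^2)$. Hence
$$(1-\xi^2)h(r)\ge\frac\beta{2\sinh^2(t/2)}\ge2\beta e^{-t}\ge2\beta\Lambda.\qquad\square$$

**Lemma 5.2.** *For every $t>0$,*
$$\chi\le\tfrac t2\mathcal B+\Lambda\,\mathbb Ez^2+\Big(\tfrac t2(1-\xi)-\tfrac38\beta\Big)\Omega+\tfrac34(1-\xi)^2\,\mathbb E[z^2(1-z^2)].$$

*Proof.* For $\lambda>0$, put $\Delta:=(1+\lambda)^2-\xi^2$ and $u_\pm:=\frac{1\pm\xi}{2(1\pm\xi+\lambda)}$. Define
$$b:=u_+-u_-=\frac{\lambda\xi}\Delta,\qquad a:=\frac2{2+\lambda}-2u_+=\frac{\lambda(1-\xi)}{(2+\lambda)(1+\xi+\lambda)},\qquad g:=u_--\frac a2,$$
so that $a+b+g=1/(2+\lambda)$.

Let $p_\pm:=b(1-\tau^{\pm1})\pm az$. By (12), the pair $(M_\pm p_\pm,\ \pm gz-M_\mp p_\mp)$ represents $\pm\delta/(2+\lambda)$. Apply Lemma 4.1 with $A=\lambda M_\pm$ and $C=1$, and use $M_\pm^2=M_\pm-M_+M_-$. This gives
$$\sum_\pm\frac{Q(\frac\lambda2\rho_\pm,\rho)}{(2+\lambda)^2}\le\mathbb E\,\Gamma_\lambda-\mathbb E\big[M_+M_-(p_+^2+p_-^2)\big],\tag{17}$$
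where
$$\Gamma_\lambda:=\big(1+\tfrac1\lambda\big)(M_+p_+^2+M_-p_-^2)+2gz(M_+p_+-M_-p_-)+2g^2z^2.$$

We compute the first term of (17) exactly. We have $M_+p_+-M_-p_-=b(z-D)+az$, and (14) gives
$$\mathbb E[M_+p_+^2+M_-p_-^2]=2b^2\mathcal B+2ab(\mathcal B+\Omega)+a^2\,\mathbb Ez^2.$$
Using $(1+1/\lambda)a+g=(1-\xi)(1+\lambda)/\Delta$, we obtain
$$\mathbb E\,\Gamma_\lambda=\frac{2\xi\lambda(1+\lambda)}{\Delta^2}\big(\mathcal B+(1-\xi)\Omega\big)+\Big(a^2\big(\tfrac12+\tfrac1\lambda\big)+2u_-^2\Big)\mathbb Ez^2.$$
Integration by parts shows that
$$\int_0^\infty\frac{2\lambda(1+\lambda)}{\Delta^2}\,d\lambda=\int_0^\infty\frac{d\lambda}\Delta=\frac t{2\xi}.$$
The coefficient of $\mathbb Ez^2$ equals
$$\frac{1-\xi}{(2+\lambda)(1+\xi+\lambda)}-\frac{1-\xi^2}{2(1+\xi+\lambda)^2}+\frac{(1-\xi)^2}{2(1-\xi+\lambda)^2}.$$
Its first term integrates to $\Lambda$, and the integrals of the other two cancel. Hence
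$$\int_0^\infty\mathbb E\,\Gamma_\lambda\,d\lambda=\tfrac t2\mathcal B+\tfrac t2(1-\xi)\Omega+\Lambda\,\mathbb Ez^2.$$

For the second term of (17), note that $p_+-p_-=2(b\eta/w+az)$ and $\eta^2/w^2\ge2\omega$. The elementary inequality $(X+Y)^2\ge\frac34X^2-3Y^2$ gives
$$M_+M_-(p_+^2+p_-^2)\ge\frac{1-z^2}2\Big(\frac{b\eta}w+az\Big)^2\ge(1-z^2)\Big(\tfrac34b^2\omega-\tfrac32a^2z^2\Big).$$
Expanding $(u_+-u_-)^2$ gives $\int_0^\infty b^2\,d\lambda=\beta/2$. Since $a\le(1-\xi)/(2+\lambda)$, we have $\int_0^\infty a^2\,d\lambda\le(1-\xi)^2/2$. Integrating (17) and applying (9) proves the claim. $\square$

**Proposition 5.3.** *For $t\ge4$, the pair $\big(t,\log_2(1+e^{-t})\big)$ is admissible.*

*Proof.* Combine Lemmas 5.1 and 5.2 with weights $\frac34$ and $\frac14$. For $t\ge4$ we have
$$\beta\ge0.85,\qquad1-\xi=\frac2{1+e^t}\le0.036,\qquad\tfrac t2(1-\xi)\le0.072<\tfrac3{32}\beta.$$
The coefficient of $\Omega$ is therefore negative, and we drop this term. Since $1-\xi\le2\Lambda$, we also have $\frac3{16}(1-\xi)^2z^2\le0.027\,\Lambda z^2/2$. As $\frac34\beta-0.027\ge0.61$, it follows that
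$$\chi\le\tfrac t2\mathcal B+\Lambda\,\mathbb E\Big[z^2-0.61\,(1-z^2)\sum_{n\ge1}\frac{z^{2n}}{n+1}\Big].\tag{18}$$

The power series of $\phi$ and the value $\phi(1)=\log2$ give
$$\frac{\phi(z)}{\log2}=z^2-(1-z^2)\sum_{n\ge1}c_nz^{2n},\qquad c_n:=\frac1{\log2}\sum_{j>n}\frac1{2j(2j-1)}.$$
Because $\frac1{2j(2j-1)}\le\frac1{4j-3}-\frac1{4j+1}$, for all $n\ge1$ we have
$$c_n\le\frac1{(4n+1)\log2}\le\frac{0.58}{n+1}.$$
The expectation in (18) is thus at most $J/\log2$, which proves (6). $\square$

Corollary 3.2 and (4) now give the long-time bound.

**Corollary 5.4.** *Every partition with at most $k$ blocks satisfies*
$$Z(t)\le(1+e^{-t})^{\log_2k}\qquad\text{for all }t\ge4.$$
*In particular, (1) holds.*

### 5.2 Case of $t\le1/4$

At short times a single null pair suffices.

**Proposition 5.5.** *For $0\le t\le1/4$, the pair $(t,1-t/2)$ is admissible.*

*Proof.* Let $(e_j)$ now be an eigenbasis of the symmetric solution $L$ of $L\rho+\rho L=2\delta$. The eigenvalues of $L$ are the values of $\eta$, so $(z-\eta,z-\eta)$ is null. Put $V:=\mathbb E(z-\eta)^2$ and $\theta:=(1-\kappa^2)(1-v^2)$.

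With the weights (10), apply Lemma 4.1 to
$$p=\frac{Az}{A+C}-\frac\theta2(z-\eta),\qquad q=\frac{Cz}{A+C}-\frac\theta2(z-\eta).$$
Averaging over the two signs gives
$$\Theta(\kappa,v)\le\mathbb E\Big[\frac{z^2-2\theta z(z-\eta)}{1-\kappa^2v^2z^2}+\frac{\theta^2(z-\eta)^2}{(1-\kappa^2)(1-v^2z^2)}\Big].$$
The last term has expectation at most $\theta V$. The function $f(z):=z/(1-\kappa^2v^2z^2)$ has $f'\ge1$, so
$$\mathbb E[f(z)(z-\eta)]=\mathbb E[(f(z)-f(\eta))(z-\eta)]\ge V.$$
Thus (11) improves by $\theta V$, and (9) gives
$$\chi\le J-V/6.\tag{19}$$

It remains to bound $V$ from below. Let $\psi(z):=1-\sqrt{1-z^2}$. Let $\Phi$ be the even function with $\Phi(0)=\Phi'(0)=0$ and $\Phi''=\min(\psi'',8/3)$. Clearly $\Phi\le\psi$, and we claim that $\phi\le\Phi$.

With $w_0:=(3/8)^{1/3}$ and $z_0:=\sqrt{1-w_0^2}$, we have
$$\Phi(1)=1-w_0+\frac{z_0}{w_0}(1-z_0)+\frac43(1-z_0)^2=0.6998\ldots>\log2=\phi(1).$$
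Moreover $\phi''=(1-z^2)^{-1}\le\psi''$. Hence $\Phi-\phi$ is convex, and so non-negative, on $[0,\sqrt{5/8}]$. On $[\sqrt{5/8},1]$ it is concave and non-negative at both endpoints. This proves the claim.

Taylor's theorem around $\eta$ and (7) now give
$$J\le\mathbb E\Phi(z)\le\mathbb E\Phi(\eta)+\tfrac43V\le\mathcal B+\tfrac43V.$$
For $t\le1/4$, (19) therefore implies $\chi\le J-\frac{2t}3V\le J-\frac t2(J-\mathcal B)$, which is (6). $\square$

Applying Corollary 3.2 and (4) again gives the short-time bound.

**Corollary 5.6.** *Every partition with at most $k$ blocks satisfies $Z(t)\le k^{1-t/2}$ for $0\le t\le1/4$. In particular, (2) holds.*

## 6 Partitions attaining the bounds

### 6.1 Example: parallel subcubes at long times

Let $m\le d$, and partition $\mathcal X$ according to the first $m$ coordinates. The $\nu_j$ are then the eigenvalues of $\mathcal N$ on the $m$-dimensional cube. Hence
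$$Z(t)=(1+e^{-t})^m,\qquad1+\|(GPG)^l-\Pi\|_{F,\pi}^2=\sum_{j=0}^m\binom mj\Big(1-\frac jd\Big)^{2l}.\tag{20}$$

**Corollary 6.1.** *Let $t\ge4$.*

1. *For all $m\le d$, parallel subcubes maximise $Z(t)$ among partitions with at most $2^m$ blocks.*
2. *For fixed $m$, if $d\to\infty$ and $2l/d\to t$ with $l\ge2d$, then $\mathcal W_{d,2^m}(l)\to(1+e^{-t})^m-1$.*
3. *The limit (3) holds.*

*Proof.* The first two items follow from (20) and Corollary 5.4.

For the third, $l\ge2d$ holds eventually, and (1) gives
$$1+\mathcal W_{d,k}(l)\le\exp\big(e^{-2l/d}\log_2k\big)\to\exp(e^{-s}).$$
For the lower bound, take $m=\lfloor\log_2k\rfloor$ in (20). Since $l/d^2\to0$, the $j$th term tends to $e^{-js}/j!$ for each fixed $j$. Fatou's lemma completes the proof. $\square$

### 6.2 Example: spheres around random centres at short times

A subcube of measure $1/k$ has Dirichlet eigenvalue $\frac12\log_2k$, whereas a Hamming ball of the same measure can achieve about $\frac12\log k$. Cutting a ball into spheres makes its radial functions block-constant, at the cost of only $O(\log k)$ blocks per ball.

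**Proposition 6.2.** *For every $\varepsilon>0$ there is a constant $C$ such that, for all $k\ge C$, $d\ge C\log k$ and $l\in\mathbb N$,*
$$1+\mathcal W_{d,k}(l)\ge k^{1-\varepsilon-(1+\varepsilon)l/d}.$$

*Proof.* Choose $s\in(0,1/2)$ so small that, with $\sigma:=s-s^2$,
$$\frac{1-\sqrt{1-s^2}}{\sigma^2(1-s^2)}<\frac{1+\varepsilon}2.$$
Put $N:=\lceil2\sigma^{-2}\log k\rceil$, and suppose that $d\ge N$. All sets and functions below depend only on the first $N$ coordinates. Define
$$g(x):=\prod_{i\le N}\sqrt{1+sx_i},\qquad B:=\Big\{x:\sum_{i\le N}x_i\ge\sigma N\Big\}.$$
Then $\|g\|_\pi=1$ and $\mathcal E(g)=\frac N2(1-\sqrt{1-s^2})$. Hoeffding's inequality, applied under $\pi$ and under $g^2\pi$, gives
$$\pi(B)\le1/k,\qquad\|g-g\mathbf 1_B\|_\pi^2\le e^{-s^4N/2}.$$

Take $M:=\lfloor k/N^2\rfloor$ independent uniform translates $(g_j,B_j)$ of $(g,B)$. Put $U_j:=B_j\setminus\bigcup_{i\ne j}B_i$ and $f_j:=g_j\mathbf 1_{U_j}$. For large $k$, the expectation of $\|g_j-f_j\|_\pi^2$ is at most
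$$e^{-s^4N/2}+M/k\le2/N^2.$$
We can therefore fix the translates so that $\|g_j-f_j\|_\pi\le2/N$ for at least $M/2$ indices $j$.

The map $\sqrt{\mathcal E}$ is a seminorm, bounded by $\sqrt N\|\cdot\|_\pi$ on functions of $N$ coordinates. For these indices, as $k\to\infty$,
$$\frac{\mathcal E(f_j)}{\|f_j\|_\pi^2}\le\bar\nu:=(1+o(1))\frac{1-\sqrt{1-s^2}}{\sigma^2}\log k,\qquad\text{and}\qquad\bar\nu\le s^2d.$$

Split each $U_j$ according to the Hamming distance from the centre of $B_j$, and let the rest of $\mathcal X$ form one further block. This uses at most $M(N+1)+1\le k$ blocks. The $f_j$ are block-constant and have disjoint supports. Jensen's inequality, applied to the spectral measure of each normalised $f_j$, gives
$$\operatorname{Tr}(GPG)^{2l}\ge\frac M2\Big(1-\frac{\bar\nu}d\Big)^{2l}\ge\frac M2\exp\Big(-\frac{2l\bar\nu}{d(1-s^2)}\Big).$$
For large $k$, this is at least $k^{1-\varepsilon-(1+\varepsilon)l/d}$. $\square$

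Let $t_*\approx1.31$ be the positive root of $1-t/2=\log_2(1+e^{-t})$. Comparing Proposition 6.2 with (2) and (20) gives the following.

**Corollary 6.3.** *Suppose that $k\to\infty$, $d/\log k\to\infty$ and $2l/d\to t$.*

1. *If $0<t<1/4$, then $\mathcal W_{d,k}(l)=k^{1-t/2+o(1)}$.*
2. *If $0<t<t_*$, then $\mathcal W_{d,k}(l)$ exceeds the value for parallel subcubes by a positive power of $k$.*

Some restriction on $t$ in Corollary 5.4 is therefore necessary, and the constant $4$ cannot be replaced by any number below $t_*$.

### 6.3 Limitations

We have not determined the worst case for $1/4<t<4$. We conjecture that
$$Z(t)\le k^{\max\{1-t/2,\ \log_2(1+e^{-t})\}}\qquad\text{for all }t\ge0,$$
so that the slowest partition changes exactly once, at $t_*$. By Corollary 3.2, it would suffice to prove (6) with this exponent. We also do not address the uniqueness of the maximiser, or the corresponding problem for the Kullback–Leibler objective of [1].
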